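# SELLING NEAR THE ULTIMATE MAXIMUM OF AN UNKNOWN LÉVY PROCESS OR RANDOM WALK

Claude

*Autonomous unpublished manuscript*

Let the logarithm of a stock price $Z$ be a Lévy process or a random walk, and let $M_T=\sup_{0\le t\le T}Z_t$. An investor who knows the law of $Z$ has the value

$$V=\sup_{0\le\tau\le T}\mathsf E\left(\frac{Z_\tau}{M_T}\right).$$

We construct a randomized stopping time $\tau_*$, depending on $T$ but not on the law, such that $\mathsf E(Z_{\tau_*}/M_T)\ge cV$ for every such law and every horizon. The constant $c>0$ is absolute (the proof gives $10^{-6}$). No moment condition is imposed and no past data are used. We also determine $V$ up to absolute constants. For geometric Brownian motion with volatility $\sigma$ and unknown drift, the best possible constant tends to $1/2$ as $\sigma^2T\to\infty$. If one minimizes $\mathsf E(M_T/Z_\tau)$ instead, then every strategy loses a factor of at least $e^{\sigma^2T/4}/8$ for some drift. The proofs rest on a renewal process obtained by marking the price axis at random.

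**1. Introduction.** Consider an investor who must part with a stock by time $T$, and who will be judged by the fraction of the highest price that she obtains. She believes that the returns are independent and stationary, but she does not know their distribution. How much worse off is she than a rival who does?

The rival's problem belongs to the theory of optimal prediction begun in [10]. Writing $Z$ for the price and $M_T$ for its supremum over $[0,T]$, one has the two formulations

$$V=\sup_{0\le\tau\le T}\mathsf E\left(\frac{Z_\tau}{M_T}\right),\tag{1.1}$$

$$\widetilde V=\inf_{0\le\tau\le T}\mathsf E\left(\frac{M_T}{Z_\tau}\right).\tag{1.2}$$

Du Toit and Peskir [8] solved both for geometric Brownian motion with drift $\mu$ and volatility $\sigma$ (see also [16]). In (1.1) the answer is "bang–bang": sell at time $0$ if $\mu\le\sigma^2/2$, and at time $T$ if $\mu\ge\sigma^2/2$. Allaart [1] extended this to random walks and Lévy processes that are suitably skewed in one direction. Related problems are solved in [2, 3, 11, 14].

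These solutions take the law as given. In [8], Remark 2, the authors observe that the drift is very hard to estimate, and raise the question of how their strategy could be implemented. Outside the Brownian model the difficulty is greater. Both bang–bang rules can be arbitrarily poor relative to $V$ (Remark 2 below), so there is more to learn than a sign. Moreover $V$ can be arbitrarily small, so that a guarantee with a small additive error may say nothing.

Our main result (Theorem 2) is that in (1.1) *ignorance of the law costs only a bounded factor*. There is one randomized strategy $\tau_*$ such that

$$\mathsf E\left(\frac{Z_{\tau_*}}{M_T}\right)\ge c\,\sup_{0\le\tau\le T}\mathsf E\left(\frac{Z_\tau}{M_T}\right)\tag{1.3}$$

whenever $\log Z$ is a Lévy process or a random walk. Our value $c=10^{-6}$ is crude; the content of (1.3) is that $c$ depends on neither the law nor the horizon. We deduce similar bounds for the probability of selling within a given percentage of the maximum and, for random walks, exactly at the maximum (Corollaries 1 and 2).

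The strategy is simple. Scatter Poisson marks on the log-price axis, and call it a *signal* when the price passes a new mark. As soon as there are, for some $j$, at least $j$ gaps between signals that each exceed $T/(3j^2)$, resolve to sell at the first signal in the last $T/(3j^2)$ units of time. This rule is mixed with two rules that do no learning. To compare it with the rival's optimum, which is not explicitly known, we determine $V$ up to absolute constants for every law (Theorem 1).

The Brownian model marks the limits of (1.3), as we show in Theorem 3. There the best constant tends to $1/2$ as $\sigma^2T\to\infty$. Thus in the worst case no sequential test of the drift improves asymptotically on tossing a coin between the two bang–bang rules. For (1.2) the loss is exponential in $\sigma^2T$, so the contrast between the two formulations found in [8] becomes much stronger when the law is unknown.

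The closest earlier work on unknown laws is by Kleer, van Leeuwaarden and Noordenbos [13]. For a random walk $X$ with $n$ steps they compare $\mathsf EX_\tau^+$ with $\mathsf E\max_{k\le n}X_k$. They show that the best guarantee without information is of order $1/\log n$, while one independent sample path restores a constant. Inequality (1.3) shows that the criterion (1.1) has no such logarithmic loss. Bayesian selling under an unknown drift, with the expected price as criterion, is studied in [9], and a pathwise minimax problem in [15]. Our reduction leads to stopping at the last point of a renewal process, a relative of the last-success and last-arrival problems of [4, 5]. Our choice of the selling window resembles the choice of a reserve price from samples in [7].

Section 2 introduces the signals. Section 3 treats the informed investor, Section 4 the uninformed one, and Section 5 the Brownian case.

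**2. Formulation of the problem.** Let the time set $\mathbb T$ be $[0,\infty)$ or $\{0,1,2,\dots\}$. Let $X$ be a real-valued Lévy process in the first case and a random walk in the second, with $X_0=0$. In the second case put $X_t=X_{\lfloor t\rfloor}$ for real $t$. Set

$$Z_t=Z_0e^{X_t},\qquad S_t=\sup_{0\le s\le t}X_s,\qquad Y_t=S_t-X_t,$$

and fix $T\in\mathbb T$ with $T>0$. Then $Z_\tau/M_T=e^{X_\tau-S_T}$. The words increasing and decreasing are used in the weak sense.

A *strategy* is a stopping time with values in $\mathbb T\cap[0,T]$ of the right-continuous filtration generated by $X$ and an independent auxiliary random variable. The law of the auxiliary variable is part of the strategy. By conditioning on this variable we see that randomization does not change $V$.

Let $\Pi$ be a Poisson point process of unit intensity on $(0,\infty)$, independent of $X$. We call its points *marks*. Put $\gamma(x)=\inf\{t: X_t>x\}$. The *signals* are the time $0$ and the finite times $\gamma(x)$ with $x\in\Pi$. We list them without repetition as $0=\theta_0<\theta_1<\cdots$, with $\theta_i=\infty$ once they are exhausted.

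At a signal we have $X_{\theta_i}=S_{\theta_i}$, and almost surely $\theta_{i+1}$ is the passage time over the first mark above $X_{\theta_i}$. Let $\mathcal G_i$ be generated by the path up to time $\theta_i$ and the marks up to level $X_{\theta_i}$. The strong Markov properties of $X$ and $\Pi$ give the following *regeneration property*. On $\{\theta_i<\infty\}$, the future path and the remaining marks, seen from $(\theta_i,X_{\theta_i})$, form a copy of $(X,\Pi)$ independent of $\mathcal G_i$.

Thus $\theta_i=\xi_1+\dots+\xi_i$, where the *gaps* $\xi_i\in(0,\infty]$ are independent and identically distributed. (After an infinite gap we continue the sequence with independent copies.) The first mark is exponentially distributed, so

$$a(t):=\mathsf P(\xi_1>t)=\mathsf E(e^{-S_t}).\tag{2.1}$$

Selling at a signal $\theta_i\le T$ therefore has conditional expected reward $a(T-\theta_i)$.

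Let $U(A)$ be the expected number of signals in a set $A$, and write $U(t)=U([0,t])$. This is finite, and $U(0)=1$. Decomposing according to the last signal in $[0,t]$ gives

$$\int_{[0,t]}a(t-s)\,U(ds)=1.\tag{2.2}$$

LEMMA 1. *On $\mathbb T\setminus\{0\}$ the measure $U$ has a decreasing density $u$ with respect to Lebesgue measure or counting measure respectively.*

PROOF. Fix $h\in\mathbb T$. Let $\varphi(y)$ be the expected number of distinct times $\gamma(x)\le h$ with $x\in\Pi$ and $x>y$. This function is decreasing. Conditioning on the path up to $s\in\mathbb T$ gives

$$U(s+h)-U(s)=\mathsf E\varphi(Y_s).$$

By time reversal $Y_s$ has the law of $-\inf_{t\le s}X_t$, which increases with $s$. Hence the left side decreases in $s$. In discrete time, take $h=1$. In continuous time, $U$ is increasing, midpoint concave and right-continuous at $0$. It is therefore concave and continuous, and we take $u$ to be its right derivative. □

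We will use three consequences. For $s,h\in\mathbb T$ with $h>0$, and real $K\in(0,s]$,

$$U([s-K,s])\ge K\,u(s),\tag{2.3}$$

$$h\,u(s+h)\le U((s,s+h])\le h\,u(s),\tag{2.4}$$

$$U(s+h)\le U(s)+U(h)-1.\tag{2.5}$$

The upper bound in (2.4) is for $s>0$. For (2.3) in discrete time, note that $[s-K,s]$ contains $\lfloor K\rfloor+1$ integers and that $U(\{0\})=1\ge u(s)$.

LEMMA 2. *For $z\ge0$ let $\gamma_z^*$ be the passage time over the first mark above $z$. Then for all $t\ge0$,*

$$\mathsf P(S_t\le z)\le\mathsf P(\gamma^*_z>t)\le\frac{1+z}{U(t)}.\tag{2.6}$$

*In particular $a(t)\le1/U(t)$.*

PROOF. The first inequality is clear. Every nonzero signal before $\gamma_z^*$ comes from a mark in $(0,z]$. So the expected number of signals before $\gamma_z^*$ is at most $1+z$. Regeneration at $\gamma_z^*$ gives $U(t)\le1+z+\mathsf P(\gamma_z^*\le t)\,U(t)$, which is the second inequality. The last claim follows from $\gamma_0^*=\xi_1$. □

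The quantity that governs both the informed and the uninformed problem is

$$m=\sup_{0<t\le T}t\,a(t)^2\in(0,T].\tag{2.7}$$

LEMMA 3. *For every $k\in\mathbb T$ with $k>0$, including $k>T$,*

$$\frac1{U(k)}\le a(T)+8m\,u(k).\tag{2.8}$$

PROOF. Let $0<t\le T$. Apply (2.2) at time $k+t$ and split the integral at $k$. Since $a$ and $u$ are decreasing, and $a(s)\le\sqrt{m/s}$ on $(0,T]$, we get

$$1\le U(k)\,a(t)+u(k)\int_0^ta(s)\,ds\le U(k)\,a(t)+2u(k)\sqrt{mt}.\tag{2.9}$$

In discrete time the first inequality uses $\sum_{i=1}^{\lfloor t\rfloor}a(t-i)=\int_0^{\lfloor t\rfloor}a(s)\,ds$.

Put $t_0=4mU(k)^2$. If $t_0\le T$, take $t=t_0$. Then $U(k)a(t_0)\le1/2$, so (2.9) gives $1\le8m\,u(k)U(k)$. If $t_0>T$, take $t=T$ to get $1\le U(k)a(T)+4m\,u(k)U(k)$. In both cases (2.8) follows. □

**3. The informed problem.** In this section we show that an informed investor loses at most a constant factor by choosing the best of the following rules: sell at once, or sell at the first signal in a final window $[T-K,T]$. We first bound the reward of a window from below.

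LEMMA 4. *Let $0<K\le T$. Let $\tau_K$ be the first signal in $[T-K,T]$, with $\tau_K=T$ if there is none. Then on $\{\theta_i\le T-K\}$,*

$$\mathsf E(e^{X_{\tau_K}-S_T}\mid\mathcal G_i)\ge K\,a(K)^2\,u(T).\tag{3.1}$$

PROOF. Work conditionally on $\mathcal G_i$, and let $p$ be the probability that the window contains a signal. By regeneration and (2.3), the expected number of signals in the window is at least $Ku(T-\theta_i)\ge Ku(T)$. By regeneration at the first of them, it is at most $pU(K)\le p/a(K)$. Hence $p\ge Ka(K)u(T)$. A sale at a signal in the window has conditional expected reward at least $a(K)$. □

THEOREM 1. *Let $X$ be any Lévy process or random walk, and put*

$$W=a(T)+16\,m\,u(T).\tag{3.2}$$

*Then every strategy $\tau$ satisfies*

$$\mathsf P(S_T-X_\tau\le z)\le2(1+z)(2+z)\,W\qquad\text{for all }z\ge0,\tag{3.3}$$

*and the value (1.1) satisfies*

$$W/17\le V\le14\,W.\tag{3.4}$$

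PROOF. To prove (3.3) we may condition on the auxiliary variable of $\tau$. So assume that $\tau$ is a stopping time of $X$ alone, and in particular independent of $\Pi$. Fix $z\ge0$.

1. *Few signals.* Suppose that $U(t)<2(1+z)$ for all $t$. The expected total number of signals is $1/\mathsf P(\xi_1=\infty)$. Hence

$$a(T)\ge\mathsf P(\xi_1=\infty)\ge\frac1{2(1+z)},$$

and the right side of (3.3) exceeds $1$.

We may therefore let $r$ be the least element of $\mathbb T$ with $U(r)\ge2(1+z)$. The function $U$ is continuous in continuous time, and has jumps of size at most $1$ in discrete time. Thus $U(r)\le2z+3$, and we can fix $h\in\mathbb T$ with $h>0$ and $U(h)\le2$.

2. *Reduction to the density $u$.* Put $k=T-\tau+r+h$. By (2.5),

$$U(k)\le U(T-\tau)+2z+3\le(2z+4)\,U(T-\tau).$$

The event in (3.3) requires that $Y_\tau\le z$ and that the path rise by at most $z$ during $[\tau,T]$. The strong Markov property and Lemmas 2 and 3 now give

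$$\begin{aligned}\mathsf P(S_T-X_\tau\le z)&\le\mathsf E\left(\frac{1+z}{U(T-\tau)};\,Y_\tau\le z\right)\\&\le2(1+z)(2+z)\Big(a(T)+8m\,\mathsf E\big(u(k);\,Y_\tau\le z\big)\Big).\end{aligned}\tag{3.5}$$

3. *Signals beyond the horizon.* We bound the last expectation by letting the process run past $T$. Let $\rho$ be the first signal strictly after $\tau$. Given the path up to $\tau$, the delay $\rho-\tau$ has the law of $\gamma^*_y$ with $y=Y_\tau$. By (2.6) and the choice of $r$, the event $\{\rho\le\tau+r\}$ has conditional probability at least $1/2$ on $\{Y_\tau\le z\}$.

Put $s=T+r$. On $\{\rho\le\tau+r\}$ we have $\rho\le s$ and $s-\rho+h\le k$. By (2.4) and regeneration at $\rho$,

$$\begin{aligned}h\,u(T)\ge U((s,s+h])&\ge\mathsf E\big(U((s-\rho,s-\rho+h]);\,\rho\le\tau+r\big)\\&\ge h\,\mathsf E\big(u(k);\,\rho\le\tau+r\big)\\&\ge\frac h2\,\mathsf E\big(u(k);\,Y_\tau\le z\big).\end{aligned}\tag{3.6}$$

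Inserting this in (3.5) proves (3.3).

4. *Bounds for $V$.* For every strategy,

$$\mathsf E(e^{X_\tau-S_T})=\int_0^\infty e^{-z}\,\mathsf P(S_T-X_\tau\le z)\,dz.\tag{3.7}$$

Since $\int_0^\infty2(1+z)(2+z)e^{-z}\,dz=14$, we get $V\le14W$. Selling at once gives $V\ge a(T)$. Lemma 4 with $i=0$ gives $V\ge m\,u(T)$. Hence $W\le17V$. □

REMARK 1 (*Long horizons*). Suppose that $a(t)\sim Ct^{-\alpha}$ as $t\to\infty$, with $C>0$ and $0<\alpha<1$. By (2.2), Karamata's Tauberian theorem and the monotone density theorem, $u(T)$ is of order $T^{\alpha-1}$. Also $m$ is of order $T^{(1-2\alpha)^+}$. So $V$ is of order $T^{-\min(\alpha,1-\alpha)}$. Brownian motion without drift has $\alpha=1/2$.

**4. The uninformed problem.** By Theorem 1 the uninformed investor needs a window length $K$ for which $Ka(K)^2$ is comparable to $m$. She must find it before the window opens. She need not estimate the possibly tiny number $u(T)$, because it is a common factor in (3.1) for all windows.

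Put $K_j=T/(3j^2)$ for $j\ge1$. Say that $j$ is *full at stage $i$* if at least $j$ of the gaps $\xi_1,\dots,\xi_i$ exceed $K_j$. Let $I$ be the first stage at which some $j$ is full, and let $J$ be the least such $j$. If $\theta_I\le T$, then $I$ and $J$ are known at time $\theta_I$. Define three strategies:

- $\tau_1=0$;
- $\tau_2$ is the first signal in $[T-K_1,T]$;
- $\tau_3$ is the first signal in $[\theta_I\vee(T-K_J),T]$.

If the required signal does not exist, the sale takes place at $T$. Let $\tau_*$ be one of $\tau_1,\tau_2,\tau_3$, chosen uniformly and independently of $(X,\Pi)$. Selling a third of the holding at each of the three times gives the same expected ratio. Nothing in this construction refers to the law of $X$.

THEOREM 2. *For every Lévy process or random walk $X$ and every horizon $T$,*

$$\mathsf E\left(\frac{Z_{\tau_*}}{M_T}\right)\ge\frac W{41472}\ge10^{-6}\sup_{0\le\tau\le T}\mathsf E\left(\frac{Z_\tau}{M_T}\right).\tag{4.1}$$

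PROOF. We use two classical facts. First, a binomial variable with parameters $(N,p)$ is at least $\lfloor Np\rfloor$ with probability at least $1/2$ (see [12]). Second, let $\eta_{(1)}\le\dots\le\eta_{(N)}$ be the order statistics of $N$ independent uniform variables on $(0,1)$. Daniels' theorem [6] states that

$$\mathsf P\big(\eta_{(j)}\le jx\text{ for some }j\le N\big)=Nx\qquad(0\le x\le1/N).\tag{4.2}$$

1. *Good windows.* Put $p_j=a(K_j)$. Since $p_j/j\to0$, the maximum $w=\max_jp_j/j\in(0,1]$ is attained, say at $j_*$. Note that

$$K_j\,a(K_j)^2=\frac T3\left(\frac{p_j}j\right)^2.\tag{4.3}$$

Every $t\in(0,T]$ lies in some interval $[K_j,4K_j]$, and then $ta(t)^2\le4K_ja(K_j)^2$. Hence $m\le4Tw^2/3$.

Call $j$ *good* if $p_j/j\ge w/6$, and *bad* otherwise. By (4.3),

$$K_j\,a(K_j)^2\ge m/144\qquad\text{for good }j.\tag{4.4}$$

If $1$ is good, then Lemma 4 with $i=0$ shows that $\tau_2$ has expected reward at least $m\,u(T)/144$. In Steps 2–4 we assume that $1$ is bad.

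2. *The first full index.* The index $j$ becomes full after $j/p_j$ stages on average. By (4.3), the best windows therefore tend to fill first. To make this precise, let $N=\lceil1/w\rceil$, so that $1\le Nw\le2$. Since $Np_{j_*}\ge j_*$, the index $j_*$ is full at stage $N$ with probability at least $1/2$.

To control the bad indices, realize the gaps by inversion from independent uniform variables $\eta_i$, so that $\xi_i>K_j$ exactly when $\eta_i<p_j$. If a bad $j$ is full at stage $N$, then $\eta_{(j)}<p_j<jw/6$. By (4.2), the probability that this happens for some $j$ is at most $Nw/6\le1/3$. Thus the event

$$E=\{\text{at stage }N,\ j_*\text{ is full and no bad index is full}\}$$

has probability at least $1/6$. A full index stays full, so on $E$ we have $I\le N$ and $J$ is good.

3. *The choice is made in time.* No index is full at stage $I-1$. This means that the $j$th largest of $\xi_1,\dots,\xi_{I-1}$ is at most $K_j$ for every $j\le I-1$. On $E$ the bad index $1$ is not full at stage $I$, so $\xi_I\le K_1$ and $J\ge2$. Hence on $E$,

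$$\theta_I\le\sum_{j\ge1}K_j+K_1=\left(\frac{\pi^2}6+1\right)\frac T3<\frac{11}{12}\,T\le T-K_J.\tag{4.5}$$

4. *The reward of $\tau_3$.* The events

$$E_{i,j}=\{I=i,\ J=j,\ \theta_i\le T-K_j\},\qquad i\ge1,\ j\text{ good},$$

are disjoint, and their union contains $E$. Moreover $E_{i,j}\in\mathcal G_i$, and $\tau_3=\tau_{K_j}$ on $E_{i,j}$. Lemma 4 and (4.4) give

$$\mathsf E(e^{X_{\tau_3}-S_T})\ge\frac{m\,u(T)}{144}\sum_{i,j}\mathsf P(E_{i,j})\ge\frac{m\,u(T)}{864}.\tag{4.6}$$

5. *Conclusion.* Whether $1$ is good or bad, one of $\tau_2$ and $\tau_3$ has expected reward at least $m\,u(T)/864$. The expected reward of $\tau_1$ is $a(T)$. Therefore

$$\mathsf E(e^{X_{\tau_*}-S_T})\ge\frac13\left(a(T)+\frac{m\,u(T)}{864}\right)\ge\frac W{41472}.$$

Since $V\le14W$ and $14\cdot41472<10^6$, the proof is complete. □

Because (3.3) controls the whole distribution of the error, the result carries over to other criteria.

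COROLLARY 1. *Let $f:[0,\infty)\to[0,\infty)$ be decreasing with $0<\int_0^\infty zf(z)\,dz<\infty$. There is a constant $c_f>0$, and for each $T$ a strategy $\tau_f$, such that*

$$\mathsf Ef(S_T-X_{\tau_f})\ge c_f\sup_{0\le\tau\le T}\mathsf Ef(S_T-X_\tau)\tag{4.7}$$

*for every Lévy process or random walk $X$. The same constant serves for all the functions $z\mapsto f(pz)$ with $p>0$.*

PROOF. Rescaling the argument of $f$ amounts to multiplying $X$ by a positive constant, which preserves our class of processes. This proves the last assertion, and allows us to assume that $f(20)>0$. Take $\tau_f=\tau_*$. By (3.7), (3.3) and (4.1),

$$\mathsf P(S_T-X_{\tau_*}\le20)\ge\frac W{41472}-W\int_{20}^\infty2(1+z)(2+z)e^{-z}\,dz\ge2\cdot10^{-5}\,W,$$

since the integral equals $1014e^{-20}$. So the left side of (4.7) is at least $2\cdot10^{-5}f(20)W$.

Now put $z(v)=\sup\{z:f(z)>v\}$ for $0<v<f(0)$. By (3.3), every strategy satisfies

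$$\mathsf Ef(S_T-X_\tau)\le W\int_0^{f(0)}2(1+z(v))(2+z(v))\,dv.$$

This integral depends only on $f$. It is finite because $\int_0^{f(0)}z(v)^2\,dv=2\int_0^\infty zf(z)\,dz$. □

In particular, one absolute constant serves for all the criteria $\mathsf E(Z_\tau/M_T)^p$ with $p>0$. The same holds for the criteria $\mathsf P(Z_\tau\ge(1-\varepsilon)M_T)$ with $0<\varepsilon<1$, which are of the type studied in [14]. Only the intensity of the marks depends on $p$ or $\varepsilon$.

We also obtain a distribution-free result for the random walk secretary problem of [11].

COROLLARY 2. *In discrete time, define $\tau_\infty$ as $\tau_*$ was defined, taking the signals to be $0$ and all times $t\ge1$ with $X_t>S_{t-1}$. Then for every step distribution and every $T$,*

$$\mathsf P(X_{\tau_\infty}=S_T)\ge10^{-6}\sup_{0\le\tau\le T}\mathsf P(X_\tau=S_T).\tag{4.8}$$

PROOF. Apply (4.1) to $pX$. Its right side is at least that of (4.8). As $p\to\infty$, with probability tending to one, each nonempty interval $(pS_{t-1},pS_t)$ with $t\le T$ contains a mark. On that event the strategy for $pX$ coincides with $\tau_\infty$. By bounded convergence the left side of (4.1) tends to $\mathsf P(X_{\tau_\infty}=S_T)$. □

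REMARK 2 (*The window must be learned*). Let $X_t=2\beta TQ_t-\beta t$, where $\beta>0$ and $Q$ is a Poisson process of rate $q>1/T$. Each jump in $[0,T]$ raises the maximum by at least $\beta T$, so the ultimate maximum occurs at the last jump. Selling at the first jump after $T-1/q$ shows that $V\ge1/e$.

As $\beta\to\infty$, the expected reward tends to $e^{-qT}$ for selling at once, to $0$ for selling at $T$, and to $qKe^{-qK}$ for $\tau_K$ with $K<T$. All of these vanish as $q\to\infty$. Hence no fixed lottery over the bang–bang rules and the rules $\tau_K$ guarantees a positive fraction of $V$.

**5. The Brownian case.** Let $X_t=\sigma B_t+(\mu-\sigma^2/2)t$, where $B$ is a standard Brownian motion, $\sigma>0$ is known and $\mu$ is unknown. Write $V(\mu)$ and $\widetilde V(\mu)$ for the values (1.1) and (1.2). The best guarantees available to an uninformed investor are

$$c(\sigma,T)=\sup_\tau\inf_{\mu\in\mathbb R}\frac{\mathsf E_\mu(Z_\tau/M_T)}{V(\mu)},\qquad\widetilde c(\sigma,T)=\inf_\tau\sup_{\mu\in\mathbb R}\frac{\mathsf E_\mu(M_T/Z_\tau)}{\widetilde V(\mu)},\tag{5.1}$$

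where $\tau$ runs over all strategies.

THEOREM 3. *For geometric Brownian motion with unknown drift we have $c(\sigma,T)\ge1/2$, and*

$$c(\sigma,T)\to\frac12\qquad\text{as }\sigma^2T\to\infty.\tag{5.2}$$

*Moreover, for all $\sigma$ and $T$,*

$$\widetilde c(\sigma,T)\ge\frac18\,e^{\sigma^2T/4}.\tag{5.3}$$

PROOF. By scaling we may take $\sigma=1$, with $\sigma^2T$ as the new horizon. For $\lambda>0$ let $\mathsf P_\pm$ be the laws under which $X$ has drift $\pm\lambda$. Under $\mathsf P_-$ the variable $S_\infty$ is exponential with parameter $2\lambda$. By time reversal, $Y_T$ under $\mathsf P_+$ has the law of $S_T$ under $\mathsf P_-$. On the history up to a bounded stopping time $\tau$ we have $d\mathsf P_-/d\mathsf P_+=e^{-2\lambda X_\tau}$.

1. *Tossing a coin.* By [8], Theorem 2, selling at $T$ is optimal in (1.1) when the drift of $X$ is nonnegative, and selling at $0$ is optimal when it is nonpositive. A fair choice between the two gives $c(1,T)\ge1/2$.

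2. *The limit (5.2).* Fix $\lambda\in(0,1/2)$ and $A>0$, and let $T>A$. By Step 1 and time reversal, both drifts have the value $v_T=\mathsf E_-(e^{-S_T})$, which decreases to $v=2\lambda/(1+2\lambda)$. Let $R_\pm$ be the expected rewards of a strategy $\tau$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $\tau$.

Under $\mathsf P_+$, the reward on $\{\tau\le A\}$ is at most $e^{S_A-S_T}$, whose mean is $o(1)$. On $\{\tau>A\}$ we replace $S_T$ by the supremum over $[A,T]$. This bounds the conditional expected reward, given the history up to $A$, by $v_{T-A}$. Hence

$$R_+\le v\,\mathsf P_+(\tau>A)+o(1).\tag{5.4}$$

Under $\mathsf P_-$, the event $\{\tau>A\}$ contributes at most $\varepsilon(A)=\mathsf E_-(1\wedge\sup_{t\ge A}e^{X_t})$, and $\varepsilon(A)\to0$ as $A\to\infty$. On $\{\tau\le A\}$ the conditional expected reward at $\tau$ is at most $g(Y_\tau)+v_{T-A}-v$, where

$$g(y)=\mathsf E_-(e^{-(y\vee S_\infty)})=\int_y^\infty e^{-z}(1-e^{-2\lambda z})\,dz\le2\lambda(1+y)e^{-y}.$$

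Since $-X_\tau\le Y_\tau$ and $1+y\le e^{(1-2\lambda)y}/(1-2\lambda)$, we have $e^{-2\lambda X_\tau}g(Y_\tau)\le2\lambda/(1-2\lambda)$. Changing measure gives

$$R_-\le\frac{2\lambda}{1-2\lambda}\,\mathsf P_+(\tau\le A)+\varepsilon(A)+o(1).\tag{5.5}$$

Adding (5.4) and (5.5) yields $R_++R_-\le2\lambda/(1-2\lambda)+\varepsilon(A)+o(1)$. Letting $T\to\infty$ and then $A\to\infty$, we obtain

$$\limsup_{T\to\infty}c(1,T)\le\frac12\cdot\frac{1+2\lambda}{1-2\lambda}.$$

Now let $\lambda\downarrow0$.

3. *The infimum problem.* Take $\lambda=1$. Selling at $0$ under $\mathsf P_-$, and at $T$ under $\mathsf P_+$, shows that both informed values are at most $\mathsf E_-(e^{S_\infty})=2$.

Let $\zeta$ be the hitting time of $-T/4$. Then $\mathsf P_-(\zeta\le T/2)\ge\mathsf P_-(X_{T/2}\le-T/4)\ge1/2$. So for any strategy $\tau$, one of the events

$$F_1=\{\tau<\zeta,\ \tau\le T/2\},\qquad F_2=\{\zeta\le\tau\}$$

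has $\mathsf P_-$-probability at least $1/4$.

If it is $F_1$, then $\mathsf P_+(F_1)=\mathsf E_-(e^{2X_\tau};F_1)\ge e^{-T/2}/4$. Since $\mathsf E_+(e^{X_t})=e^{3t/2}$, the strong Markov property gives

$$\mathsf E_+(e^{S_T-X_\tau})\ge\mathsf E_+(e^{X_T-X_\tau};F_1)\ge e^{3T/4}\,\mathsf P_+(F_1)\ge e^{T/4}/4.$$

If it is $F_2$, then optional sampling for the $\mathsf P_-$-submartingale $e^{-X}$ gives

$$\mathsf E_-(e^{S_T-X_\tau})\ge\mathsf E_-(e^{-X_\tau};F_2)\ge\mathsf E_-(e^{-X_\zeta};F_2)\ge e^{T/4}/4.$$

Dividing by $2$ proves (5.3). □

REMARK 3 (*The best constant*). Letting $\sigma\to\infty$ in (5.2), we see that for every $T$ the best constant in (1.3) over all Lévy processes lies in $[10^{-6},1/2]$. We have not determined it. Nor do we know whether (4.7) holds with one constant for all nonnegative decreasing $f$.
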